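\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Perfectly hidden epidemics in networks with adversarial seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot tests for epidemics rely on contagion leaving a spatial pattern. We ask whether an attacker who chooses the initially infected nodes, and has no control afterwards, can erase this pattern. For a limited time, he can. On every network of maximum degree $d$ there is a random seed set whose susceptible-infected epidemic has, at age $\tau_d(\alpha)$, \emph{exactly} the law of independent infections of density $\alpha$.

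We determine the largest such age. It is given by an explicit integral, and as $\alpha\to1$ it reduces to Shearer's threshold for the Lov\'asz local lemma. On random regular graphs the transition is all-or-nothing. Up to this age no test beats guessing, even without noise. After it, a local algorithm detects the epidemic for every seed set, even when almost all reports are false. We also show that local detection is optimal on every bounded-degree network: whatever any test can detect from noiseless data, our algorithm detects from noisy data at any later age.
\end{abstract}

\section{Introduction}

An observer sees a noisy list of the sick nodes of a network, and must decide whether the sickness is contagious. \citet{Meirom} propose to count \emph{hotspots}, reporting nodes whose nearest neighbors also report. A distinctive feature of their work is that the initially infected nodes, or \emph{seeds}, may form an arbitrary set. They argue that many seeds do no harm as long as some infected nodes have a fully infected neighborhood.

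When the epidemic is malware, the seeds are chosen by someone who wishes to stay unnoticed. Transmission makes neighbors positively correlated, so he may try to cancel its effect by making the seeds repel each other. Fooling one statistic in this way is a modest goal. Our question is whether he can fool all of them: \emph{can the seeds be placed so that the infected set is later distributed exactly as a non-contagious illness, and if so, how much later?}

The question amounts to running the epidemic backwards from a product measure until a probability becomes negative. There are exponentially many probabilities to control, so it is not evident that the answer stays positive as the network grows. We show that each of them is, up to a positive factor, the partition function of a repulsive gas at negative activity. On the regular tree the recursion for this gas can be solved exactly, and the tree is the worst case for the attacker. Conversely, every negative probability yields a local test that no choice of seeds can defeat.

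\section{Problem definition, related work and contributions}

\subsection{The Model}

Let $G=(V,E)$ be a simple graph with $N$ nodes. Fix $\alpha\in(0,1)$ and $0\le p_{out}<p_{in}\le1$, and put
\[
\theta=(1-\alpha)/\alpha,\qquad \delta=p_{in}-p_{out}.
\]
The observer knows these parameters and must distinguish two scenarios.
\begin{itemize}
\item \emph{An epidemic of age $t$.} An arbitrary set $S_0$ is infected at time $0$. Each edge from an infected node to a healthy one transmits at rate $1$, and there is no recovery. Given the infected set $S_t$, nodes report independently, with probability $p_{in}$ if infected and $p_{out}$ otherwise.
\item \emph{Uniform reporting.} Nodes report independently with probability $p_{out}+\alpha\delta$. Equivalently, the same reporting rule is applied to a set drawn from the product measure $\pi(S)=\alpha^{|S|}(1-\alpha)^{N-|S|}$.
\end{itemize}
This is the model of \citet{Meirom}, except that our false reports are independent while theirs are prescribed in number. Overwhelming noise corresponds to $\delta\to0$.

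The \emph{risk} $\mathcal R_G(t)$ is the infimum, over all tests, of the type I error plus the type II error for the worst seed set. We say that an epidemic of age $t$ can be \emph{perfectly hidden} if $S_t$ has law $\pi$ for some random $S_0$ independent of the transmission clocks. In that case $\mathcal R_G(t)=1$, and neither better diagnoses nor snapshots of many independent outbreaks can help. Let $\tau(G)$ be the supremum of these ages.

We write $d_S(v)$ for the number of neighbors of $v$ in $S$, $E(S)$ for the set of edges inside $S$, and $e(S)$ for the number of edges leaving $S$. The set $\bar S$ consists of $S$ and its neighbors, and $B_v(r)$ is the ball of radius $r$ about $v$. Throughout, $d\ge2$.

\subsection{Prior Work}

\citet{Milling} distinguish an epidemic from random illness by testing whether the reports are clustered. \citet{Meirom} give a local test and allow many seeds. Later work includes the permutation tests of \citet{Khim}, whose model allows independent external infections, and the graph signal processing methods of \citet{Hoss}. These works design tests and establish their performance by sufficient conditions or by simulation. They do not give a threshold for the worst seed set, and we know of no earlier study of exact concealment. In the stealthy diffusion model of \citet{Hagh}, the attacker tries to reach a target before meeting a monitored node, which is a different problem.

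Our tools come from another area. \citet{Shearer} found the optimal constant $(d-1)^{d-1}/d^d$ in the Lov\'asz local lemma by deciding when a certain signed measure is positive. \citet{SS} related his criterion to repulsive lattice gases and developed its monotonicity properties and tree interpretation; see \citet{HT} for a continuum version. Lemma~\ref{lem:safe} below adapts the Scott--Sokal theory to our setting, and Lemma~\ref{lem:tree} follows the pattern of Shearer's induction. Telescoping recursions of this kind also underlie the algorithms of \citet{Weitz} and \citet{HSV}. Lemma~\ref{lem:local} is in the spirit of the correlation decay proved in the latter. Messages indexed by infection times are familiar from belief propagation for epidemics \citep{Alt}.

\subsection{Contributions}

\begin{itemize}
\item Concealment: We represent the inverse of the epidemic dynamics as a repulsive gas, and compute exactly the age up to which an epidemic can be perfectly hidden on all graphs of maximum degree $d$ (Theorem~\ref{thm:main}). For an individual graph, the maximum degree determines $\tau(G)$ within a factor of $5$.
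\item Algorithm: We give a local test whose error bound holds for every seed set (Proposition~\ref{prop:test}).
\item Optimality: On every bounded-degree graph, a count of local obstructions bounds the risk from both sides, up to an arbitrarily small change of age (Theorem~\ref{thm:local}).
\end{itemize}
In a hidden epidemic, an infected node has its $K$ nearest neighbors infected with probability $\alpha^K$. Thus a positive fraction $\gamma(K)$ of interior nodes, on which the many-seed argument of \citet{Meirom} rests, does not by itself make detection possible.

\section{The Algorithm: Witness Aggregator}

The idea is to estimate the probability of a local seed pattern, choosing a pattern for which uniform reporting would give a negative answer.

The generator $L$ of the epidemic has entries $L(S,S\cup\{v\})=d_S(v)$ for $v\notin S$ and $L(S,S)=-e(S)$. Put $P_t=e^{tL}$ for all real $t$. The only solution of $\mu P_t=\pi$ is the signed measure
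\[
\nu_t=\pi P_{-t},
\]
which has total mass $1$. Perfect hiding at age $t$ is therefore possible if and only if $\nu_t\ge0$. Since $\nu_s=\nu_tP_{t-s}$, this holds exactly when $t\le\tau(G)$.

\begin{defn}
A set $C\subseteq V$ is a \emph{witness of age $t$} if $\nu_t(C)<0$. We denote by $M_G(t,r)$ the number of nodes $v$ such that $B_v(r)$ contains a witness of age $t$.
\end{defn}

For example, if $G$ is a single edge then $\nu_t(V)=\alpha^2-2\alpha(1-\alpha)(e^t-1)$. The attacker compensates for transmission by seeding both ends less often, until this probability reaches zero.

By Lemma~\ref{lem:path} in the appendix, $P_{-t}(A,C)$ vanishes unless $A\subseteq C$, and it is determined by the induced graph $G[C]$ and the degrees in $G$ of its nodes. Being a witness is thus a local property. Let $Y_v$ indicate that $v$ reports, and let $\xi_v=(Y_v-p_{out})/\delta$. The \emph{score} of a witness $C$ is
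\[
H_C=\frac1{\Lambda_C}\sum_{A\subseteq C}P_{-t}(A,C)\prod_{v\in A}\xi_v\prod_{v\in\bar C\setminus A}(1-\xi_v),
\qquad \Lambda_C=\sum_{A\subseteq C}|P_{-t}(A,C)|.
\]
Under uniform reporting the $\xi_v$ are independent with mean $\alpha$. Hence $H_C$ has mean $-\eta_C$, where
\[
\eta_C=-(1-\alpha)^{|\bar C|-N}\nu_t(C)/\Lambda_C>0 .
\]

\begin{algorithm}[h]
\textbf{Input}: The reports, and witnesses $C_1,\dots,C_\ell$ of age $t$ with $\bar C_1,\dots,\bar C_\ell$ disjoint.
\begin{algorithmic}
\IF{$\sum_i H_{C_i}>-\frac12\sum_i\eta_{C_i}$}
\STATE \textbf{return} epidemic
\ELSE \STATE \textbf{return} uniform reporting
\ENDIF
\end{algorithmic}
\caption{\label{alg}The witness aggregator}
\end{algorithm}

\textbf{Information and Complexity.} For bounded degree and fixed $r$, each node can search $B_v(r)$ for a witness and compute its score in constant time. The total work is $O(N)$. Nothing needs to be known about the seeds, and only a lower bound on the age is needed.

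\section{Main Results: Concealment \& Detection}

We begin with the guarantee for the algorithm.

\begin{prop}\label{prop:test}
Suppose $|\bar C_i|\le K$ and $\eta_{C_i}\ge\eta>0$ for all $i$. For every seed set and every age at least $t$, each error probability of Algorithm~\ref{alg} is at most $\exp(-\ell\eta^2\delta^{2K}/8)$.

If all degrees are at most $d$, the witnesses can be chosen inside balls of radius $r$ so that each error is at most $\exp(-c\,\delta^{2K}M_G(t,r))$. Here $c>0$ and $K$ depend only on $d,r,t,\alpha$.
\end{prop}

\begin{proof}
By the Markov property we may assume that the age is exactly $t$. Fix $S_0$, a witness $C$ and a set $D\subseteq V\setminus\bar C$. Given $S_t$, the $\xi_v$ are independent with means $\mathbf 1\{v\in S_t\}$. Hence
\[
\Lambda_C\,\E\big[H_C\mathbf 1\{S_t\setminus\bar C=D\}\big]=\sum_{A\subseteq C}P_t(S_0,A\cup D)P_{-t}(A,C).
\]
This is zero unless $S_0\subseteq C\cup D$. In that case, since no edge joins $C$ to $D$, Lemma~\ref{lem:path} shows that it equals
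\[
P_t(S_0\cap D,D)\sum_{A\subseteq C}P_t(S_0\cap C,A)P_{-t}(A,C)=P_t(S_0\cap D,D)\,\mathbf 1\{C\subseteq S_0\}\ge0.
\]
Given $S_t\setminus\bar C$, the reports outside $\bar C$ are independent of $H_C$. So each score has nonnegative conditional mean given the preceding scores. Also $|H_{C_i}|\le\delta^{-K}$, because $|\xi_v|,|1-\xi_v|\le1/\delta$. The Azuma--Hoeffding inequality gives the bound on the type II error. Under uniform reporting the scores are independent with means $-\eta_{C_i}$, and Hoeffding's inequality gives the bound on the type I error.

For the second statement, choose greedily at least $M_G(t,r)/d^{2r+3}$ of the counted nodes at pairwise distances greater than $2r+2$, and one witness for each. Take $K=d^{r+2}$. Only finitely many local configurations occur, so the $\eta_{C_i}$ are bounded below by a positive constant.
\end{proof}

Our main result locates the age at which witnesses first appear. For $x>1$ let $\beta=\theta\big(\alpha+(1-\alpha)x^d\big)$, and define
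\begin{equation}\label{eq:tau}
J(x)=\int_1^x\frac{da}{\sqrt{(a-\beta a^{d-1})^2+4\beta x^d}},\qquad \tau_d(\alpha)=\max_{x>1}J(x).
\end{equation}
The maximum exists because $0<J(x)\le(x-1)/(2\sqrt{\beta x^d})$, which tends to $0$ at both ends. Call a ball $B_v(r)$ \emph{tree-like} if it induces the same rooted graph as a ball of radius $r$ in the $d$-regular tree.

\begin{thm}\label{thm:main}
a) If $t\le\tau_d(\alpha)$, an epidemic of age $t$ can be perfectly hidden on every graph of maximum degree at most $d$.

b) If $t>\tau_d(\alpha)$, there is $r=r(d,\alpha,t)$ such that every tree-like ball of radius $r$ contains a witness of age $t$.

In particular, $\tau_d(\alpha)$ is the infimum of $\tau(G)$ over graphs of maximum degree $d$.
\end{thm}

The next corollary describes the size of the threshold and the amount of transmission that can be concealed. Its proof is in Appendix~\ref{app:est}.

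\begin{cor}\label{cor:size}
a) Every graph of maximum degree exactly $d$ satisfies
\[
\frac1{5d}\log\frac1{1-\alpha}\le\tau_d(\alpha)\le\tau(G)\le\frac1d\log\frac1{1-\alpha}.
\]
b) A perfectly hidden epidemic on such a graph has $\E|S_t\setminus S_0|\le\alpha^2N$. If the graph is $d$-regular and $t=\tau_d(\alpha)$, then $\E|S_t\setminus S_0|\ge\alpha^2(1-\alpha)N/5$.

c) As $\alpha\to1$, we have $(1-\alpha)e^{d\tau_d(\alpha)}\to(d-1)^{d-1}/d^d$.
\end{cor}

The proof of the theorem rests on a representation of $\nu_t$. A \emph{mark} at $v$ is a pair $\sigma=(u,s)$ with $u\sim v$ and $0<s\le t$, read as ``$u$ infects $v$ at time $s$''. Marks are integrated against counting measure times Lebesgue measure. Marks at adjacent nodes $v,w$ interact through
\[
W_{vw}\big((u,s),(u',s')\big)=e^{-2\min(s,s')}\,\mathbf 1\{u\ne w\text{ or }s'<s\}\,\mathbf 1\{u'\ne v\text{ or }s<s'\}.
\]
An \emph{activity} $n=(n_v)$ assigns a bounded measurable nonnegative function to the marks at each node. Its support is the set of nodes with $n_v\not\equiv0$, and $n|_D$ is obtained by setting $n$ to zero outside $D$. The partition function at age $t$ is
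\[
Z(n)=\sum_{U\subseteq V}(-1)^{|U|}\int\prod_{v\in U}n_v(\sigma_v)\prod_{vw\in E(U)}W_{vw}(\sigma_v,\sigma_w)\prod_{v\in U}d\sigma_v .
\]
Lemma~\ref{lem:path} shows that
\begin{equation}\label{eq:gas}
\nu_t(S)=\pi(S)\,e^{t\,e(S)}Z(m^S),\qquad m^S_v(u,s)=\theta e^{(2d_S(v)-\deg v)s}\,\mathbf 1\{u,v\in S\}.
\end{equation}
The interaction is repulsive, in that $0\le W\le1$. Moreover, all the $m^S$ are dominated by the single activity $m_v(u,s)=\theta e^{s\deg v}$. These two facts reduce the problem to a recursion on the tree, which we now solve.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=d-1$ and fix $t>0$. The \emph{mass} of a pair $(f,g)$ of bounded nonnegative functions on $[0,t]$ is $\int_0^t(f+kg)$. If the mass is less than $1$, let $z=1/(1-\text{mass})$ and
\begin{equation}\label{eq:phipsi}
\psi(s)=z\Big(1-k\int_0^se^{-2s'}g(s')\,ds'\Big),\qquad
\phi(s)=\psi(s)-ze^{-2s}\int_s^t(f+kg),
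\end{equation}
and define
\[
\mathcal T(f,g)=\big(\theta e^{ds}\phi^k,\ \theta e^{ds}\phi^{k-1}\psi\big).
\]
Start from $(f_0,g_0)=(0,0)$ and iterate $\mathcal T$. Call $t$ \emph{subcritical} if every iterate $(f_j,g_j)$ has mass less than $1$. Lemma~\ref{lem:tree} shows that $\mathcal T$ is increasing and that $1\le\phi\le\psi\le z$. By the same lemma, it suffices to prove that $t$ is subcritical if and only if $t\le\tau_d(\alpha)$. (For part b, apply the lemma at an age strictly between $\tau_d(\alpha)$ and $t$.)

\emph{Step 1: $t$ is subcritical if and only if $\mathcal T$ has a fixed point.} A fixed point dominates all the iterates, which gives one direction. Conversely, let $t$ be subcritical. The iterates increase. For $j\ge1$ we have $f_j\ge\theta$, so
\[
\psi_j\ge z_j\Big(1-k\int_0^t g_j\Big)\ge z_j\int_0^t f_j\ge z_j\theta t .
\]
As $g_{j+1}\ge\theta\psi_j$ has integral less than $1$, we get $z_j\le(\theta t)^{-2}$. The iterates are therefore uniformly bounded, with masses bounded away from $1$. By dominated convergence their limit is a fixed point.

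\emph{Step 2: a boundary value problem.} A fixed point is continuous by \eqref{eq:phipsi}, and hence continuously differentiable. Set $a=e^s\phi$, $b=e^s\psi$ and $\beta=\theta z$. Then
\begin{equation}\label{eq:fg}
f=\theta e^sa^k,\qquad g=\theta e^sa^{k-1}b,
\end{equation}
and \eqref{eq:phipsi} gives
\begin{equation}\label{eq:int}
(e^{-s}b)'=-zke^{-2s}g,\qquad \big(e^s(b-a)\big)'=-z(f+kg).
\end{equation}
Given \eqref{eq:fg}, these equations are equivalent to
\begin{equation}\label{eq:ode}
a'=2b-a+\beta a^k,\qquad b'=b\,(1-k\beta a^{k-1}).
\end{equation}
The boundary conditions are
\begin{equation}\label{eq:bc}
a(0)=1,\qquad b(0)=z>1,\qquad a(t)=b(t).
\end{equation}
Conversely, given a positive solution of \eqref{eq:ode}--\eqref{eq:bc} with $\beta=\theta z$, define $f,g$ by \eqref{eq:fg}. Integrating \eqref{eq:int} shows that the mass is $1-1/z$, that $\psi=e^{-s}b$ and that $\phi=e^{-s}a$. So $(f,g)$ is a fixed point.

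\emph{Step 3: integration.} Put $y=\beta a^k-a$. Then \eqref{eq:ode} gives $a'=2b+y$ and $by'=-a'b'$. Hence $I=b(b+y)$ is constant, and $(a')^2=y^2+4I$. At $s=0$ we find $I=z(z-1+\beta)>0$ and $a'>0$. Therefore
\begin{equation}\label{eq:a}
a'=\sqrt{(a-\beta a^k)^2+4I}
\end{equation}
throughout, and $x=a(t)>1$. At $s=t$ we find $I=\beta x^d$. Equating the two values of $I$ gives $z=\alpha+(1-\alpha)x^d$. So $\beta$ is as in \eqref{eq:tau}, and $t=J(x)$.

Conversely, suppose $t=J(x)$, and define $z,\beta,I$ from $x$ by these formulas. Solve \eqref{eq:a} with $a(0)=1$, so that $a(t)=x$. Let $b=(a'-y)/2$, the unique positive root of $b(b+y)=I$. This gives the first equation of \eqref{eq:ode}, and differentiating $b(b+y)=I$ gives the second. The positive root is $z$ at $s=0$ and $x$ at $s=t$, so \eqref{eq:bc} holds.

Thus $t$ is subcritical exactly when it lies in the range of $J$, which is $(0,\tau_d(\alpha)]$.
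\end{proof}

\subsection*{Arbitrary Networks}

On a graph that is not tree-like, the attacker may be able to hide for longer. One might expect that witnesses can then be very large, or that a test of a different kind can succeed earlier than ours. The next theorem shows that neither effect moves the threshold.

\begin{thm}\label{thm:local}
Let $G$ have maximum degree at most $d$. Let $t>0$ and $\lambda\in(0,1)$, put $R=\lceil d\log(1-\lambda)/\log\lambda\rceil$, and let $M=M_G(t,R+1)$. Then
\[
\mathcal R_G(t)\le2\exp(-c\,\delta^{2K}M),\qquad
\mathcal R_G(\lambda^2t)\ge\min\{1-\alpha,\,e^{-dt}\}^{M},
\]
where $c>0$ and $K$ depend only on $d,\lambda,t,\alpha$. The upper bound is achieved by Algorithm~\ref{alg}. If $M=0$, an epidemic of age $\lambda^2t$ can be perfectly hidden.
\end{thm}

\begin{cor}\label{cor:local}
Consider a sequence of graphs of bounded degree, with $\alpha$ fixed. Suppose that some test, given the exact infected set, has vanishing errors at age $t_0>0$ uniformly over seed sets. Then for every $t>t_0$ and every fixed $\delta>0$, so does Algorithm~\ref{alg} at age $t$, using witnesses of bounded radius.
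\end{cor}

Indeed, take $\lambda^2=t_0/t$. The lower bound with $\delta=1$ forces $M\to\infty$, and the upper bound then applies. For $t=(1+\varepsilon)t_0$ with $\varepsilon$ small, the radius is $O(d\varepsilon^{-1}\log\varepsilon^{-1})$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The upper bound is Proposition~\ref{prop:test}. Let $U$ be the set of the $N-M$ nodes $v$ for which $B_v(R+1)$ contains no witness of age $t$, and put $t'=\lambda^2t$. By Lemma~\ref{lem:local}, $\nu_{t'}(A)\ge0$ for all $A\subseteq U$. This settles the case $M=0$.

In general, let $\mu(A)=\nu_{t'}(A)\mathbf 1\{A\subseteq U\}$. Its total mass $\|\mu\|$ is at least $\pi(\emptyset)>0$. Infected sets only grow, so $\mu P_{t'}(S)=\pi(S)$ for all $S\subseteq U$. An epidemic started in $U$ stays there until time $t'$ with probability at least $e^{-dtM}$, since at most $dM$ edges leave $U$. Summing over $S\subseteq U$ gives
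\[
\|\mu\|\,e^{-dtM}\le(1-\alpha)^M .
\]
Let $\pi_U$ be $\pi$ conditioned on $S\subseteq U$. If the seeds are drawn from $\mu/\|\mu\|$, the law of $S_{t'}$ is pointwise at least $e^{-dtM}\pi_U$. Also $\pi\ge(1-\alpha)^M\pi_U$. Suppose a test answers ``epidemic'' with probability $h$ on reports generated from $\pi_U$. Then its two errors sum to at least $(1-\alpha)^Mh+e^{-dtM}(1-h)$, which proves the lower bound.
\end{proof}

\section{Examples}

\textbf{Random Regular Graphs.} Fix $d\ge3$. For each fixed $r$, with high probability all but $o(N)$ of the balls of radius $r$ in a random $d$-regular graph are tree-like. By Theorem~\ref{thm:main} and Proposition~\ref{prop:test}, for each fixed $t$ we have with high probability
\[
\mathcal R_G(t)=1\ \text{ if }t\le\tau_d(\alpha),\qquad
\mathcal R_G(t)\le2e^{-c\delta^{2K}N}\ \text{ if }t>\tau_d(\alpha).
\]
The same holds for long cycles with $d=2$. Above the threshold, detection survives $\delta=N^{-\kappa}$ for any $\kappa<1/(2K)$. Thus an infected node may produce a true report with polynomially small probability while half of all nodes report at random. Numerical evaluation of \eqref{eq:tau} gives $\tau_2(1/2)\approx0.149$ and $\tau_3(1/2)\approx0.085$.

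\textbf{Grids.} Let $t_c$ be the infimum of the ages at which $\mathbb Z^D$ has a finite witness; this makes sense because the property is local. For fixed $t<t_c$, the case $M=0$ of Theorem~\ref{thm:local}, applied at an age in $(t,t_c)$, gives perfect hiding on all large $D$-dimensional tori. For $t>t_c$, Proposition~\ref{prop:test} gives risk at most $2e^{-c\delta^{2K}N}$. The transition is again all-or-nothing, and $t_c$ obeys the bounds on $\tau(G)$ in Corollary~\ref{cor:size}a with $d=2D$.

\textbf{Erd\H os--R\'enyi Graphs.} For fixed positive mean degree, the critical age is zero. Given $t>0$, choose $d$ with $e^{-dt}<1-\alpha$. By Corollary~\ref{cor:size}a, a star with $d$ leaves contains a witness of age $t$. With high probability, linearly many components are such stars. The first part of Proposition~\ref{prop:test}, which needs no degree bound, then applies.

\section{Conclusions}

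A linear number of transmissions can leave no trace at all in a snapshot, provided that the seeds are suitably correlated and the epidemic is young. We have found the exact age up to which this is possible on all networks of a given maximum degree. On each bounded-degree network, local tests reach the detection threshold. Concealment is also costly: transmission accounts for at most a fraction $\alpha$ of the expected size of a perfectly hidden epidemic.

Our constants $c$ and $K$ are not optimized, and they deteriorate near the threshold. We have not studied the cost of sampling from $\nu_t$. When degrees grow with $N$, approximate concealment may last longer than exact concealment, and we leave that regime open.

\begin{thebibliography}{99}
\bibitem[Altarelli et al.(2014)]{Alt} F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos and R. Zecchina. Bayesian inference of epidemics on networks via belief propagation. \emph{Phys. Rev. Lett.} 112, 2014.
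\bibitem[Haghtalab et al.(2017)]{Hagh} N. Haghtalab, A. Laszka, A. D. Procaccia, Y. Vorobeychik and X. Koutsoukos. Monitoring stealthy diffusion. \emph{Knowl. Inf. Syst.} 52:657--685, 2017.
\bibitem[Harvey et al.(2016)]{HSV} N. J. A. Harvey, P. Srivastava and J. Vondr\'ak. Computing the independence polynomial: from the tree threshold down to the roots. arXiv:1608.02282.
\bibitem[Hofer-Temmel(2013)]{HT} C. Hofer-Temmel. Shearer's point process, the hard-sphere model and a continuum Lov\'asz local lemma. arXiv:1312.0850.
\bibitem[Hosseinalipour et al.(2018)]{Hoss} S. Hosseinalipour, J. Wang, Y. Tian and H. Dai. Infection analysis on irregular networks through graph signal processing. arXiv:1808.04879.
\bibitem[Khim and Loh(2017)]{Khim} J. Khim and P.-L. Loh. Permutation tests for infection graphs. arXiv:1705.07997.
\bibitem[Meirom et al.(2014)]{Meirom} E. A. Meirom, C. Milling, C. Caramanis, S. Mannor, A. Orda and S. Shakkottai. Localized epidemic detection in networks with overwhelming noise. arXiv:1402.1263.
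\bibitem[Milling et al.(2013)]{Milling} C. Milling, C. Caramanis, S. Mannor and S. Shakkottai. Distinguishing infections on different graph topologies. arXiv:1309.6545.
\bibitem[Scott and Sokal(2005)]{SS} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 2005. arXiv:cond-mat/0309352.
\bibitem[Shearer(1985)]{Shearer} J. B. Shearer. On a problem of Spencer. \emph{Combinatorica} 5:241--245, 1985.
\bibitem[Weitz(2006)]{Weitz} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\end{thebibliography}

\appendix

\section{Additional lemmas}

\begin{lem}\label{lem:path}
Let $t>0$. The entries $P_{\pm t}(A,S)$ vanish unless $A\subseteq S$, and they depend on the graph only through $G[S]$ and the degrees of the nodes of $S$. If $A\subseteq S$ and $S$ is the disjoint union of sets $S',S''$ with no edge between them, then
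\[
P_t(A,S)=P_t(A\cap S',S')\,P_t(A\cap S'',S'').
\]
Finally, \eqref{eq:gas} holds.
\end{lem}

\begin{proof}
Expand $e^{\pm tL}$ about the diagonal part of $L$ by Duhamel's formula. The series is finite, since each jump adds a node. Let $s_v$ be the time at which $v$ is added, with $s_v=0$ for $v\in A$. Summing over the order of the jumps gives, for $A\subseteq S$,
\[
P_{\pm t}(A,S)=(\pm1)^{|S\setminus A|}\int_{(0,t]^{S\setminus A}}e^{\mp Q}\prod_{v\in S\setminus A}\#\{u\in S:u\sim v,\ s_u<s_v\}\,ds_v,
\]
where
\[
Q=\int_0^te(\{v\in S:s_v\le s\})\,ds=\sum_{uv\in E(S)}|s_u-s_v|+\sum_{v\in S}(\deg v-d_S(v))(t-s_v).
\]
This proves all but the last claim. Since $|s_u-s_v|=s_u+s_v-2\min(s_u,s_v)$,
\[
Q=t\,e(S)+\sum_{v\in S}(2d_S(v)-\deg v)s_v-2\sum_{uv\in E(S)}\min(s_u,s_v).
\]
Now $\nu_t(S)=\pi(S)\sum_{U\subseteq S}\theta^{|U|}P_{-t}(S\setminus U,S)$. For each $v\in U$, expand the count in the integrand as a sum over neighbors $u\in S$. The constraint $s_u<s_v$ is automatic if $u\notin U$, and otherwise it is imposed by $W_{vu}$. The result is \eqref{eq:gas}.
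\end{proof}

Call an activity $n$ \emph{safe} if $Z(n')>0$ for all $0\le n'\le n$. This also makes sense for finitely supported activities on an infinite graph of bounded degree. Let $n^{-v}=n|_{V\setminus\{v\}}$. Fix an order $w_1,\dots,w_{\deg v}$ of the neighbors of $v$. For a mark $\sigma$ at $v$, obtain $n^{(i)}$ from $n^{-v}$ by multiplying $n_{w_j}$ by $W_{vw_j}(\sigma,\cdot)$ for all $j<i$. When $n^{-v}$ is safe, define
\[
X_v(n)(\sigma)=\frac{Z(n^{(\deg v+1)})}{Z(n^{-v})},\qquad \rho_v(n)=n_vX_v(n).
\]
Note that $X_v(n)$ does not depend on $n_v$. Write $|\rho|=\int\rho$. Splitting $Z$ according to whether $v\in U$ gives
\begin{equation}\label{eq:fund}
Z(n)=Z(n^{-v})\big(1-|\rho_v(n)|\big).
\end{equation}
The activities $n^{(i)}$ and $n^{(i+1)}$ are safe and differ only at $w_i$. Applying \eqref{eq:fund} to both at $w_i$ and telescoping, we obtain
\begin{equation}\label{eq:rec}
X_v(n)(\sigma)=\prod_i\Phi\big(\rho_{w_i}(n^{(i)}),\,W_{vw_i}(\sigma,\cdot)\big),
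\end{equation}
where, for $|\rho|<1$,
\[
\Phi(\rho,W)=\frac{1-\int W\rho}{1-|\rho|}=1+\sum_{j\ge0}|\rho|^j\int(1-W)\rho .
\]
The series shows that $1\le\Phi\le1/(1-|\rho|)$ and that $\Phi$ increases with $\rho$. By H\"older's inequality it also gives
\begin{equation}\label{eq:holder}
\Phi\Big(\prod_{j=1}^R\rho_j^{1/R},W\Big)\le\prod_{j=1}^R\Phi(\rho_j,W)^{1/R}.
\end{equation}

\begin{lem}\label{lem:safe}
a) If $n^{-v}$ is safe and $n'\le n$, then $X_v(n')\le X_v(n)$.

b) $n$ is safe if and only if $n^{-v}$ is safe and $|\rho_v(n)|<1$.

c) $n$ is safe if and only if $Z(n|_D)>0$ for all $D$. In that case $Z(n|_D)\ge Z(n)$.

d) A safe activity stays safe if the interactions $W$ are increased within $[0,1]$.
\end{lem}

\begin{proof}
Part a follows from \eqref{eq:rec} by induction on the size of the support of $n^{-v}$; neighbors outside the support contribute a factor $1$. Part b follows from part a and \eqref{eq:fund}. Part c follows from part b and \eqref{eq:fund} by adding the nodes of the support one at a time.

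For part d, increase one interaction at a time, from $W_{vw}$ to $W'_{vw}$. For $n'\le n$ this changes $Z(n')$ by
\[
\iint(W'_{vw}-W_{vw})(\sigma,\sigma')\,n'_v(\sigma)\,n'_w(\sigma')\,Z(n'')\,d\sigma\,d\sigma' .
\]
Here $n''\le n'$ vanishes at $v$ and $w$, and elsewhere includes the interactions with $\sigma$ and $\sigma'$. The change is nonnegative since $n$ is safe.
\end{proof}

\begin{lem}\label{lem:witness}
If $m|_D$ is safe at age $t$, then $\nu_t(S)>0$ for all $S\subseteq D$. If it is not, then $\bar D$ contains a witness of age $t'$ for every $t'>t$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:gas}, since $m^S\le m|_D$.

For the second, suppose that $S=\bar D$ contains no witness of some age $t'>t$. Let $A_0$ consist of one node from each component of $G[S]$. Then $m^{A_0}=0$, so $\nu_{t'}(A_0)>0$. For $s\le t$ it follows that
\[
\nu_s(S)=\sum_{A\subseteq S}\nu_{t'}(A)P_{t'-s}(A,S)\ge\nu_{t'}(A_0)P_{t'-s}(A_0,S)>0 .
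\]
Thus $Z(m^S)>0$ at all ages up to $t$. The finitely many numbers $Z(m^S|_{D'})$ are continuous in the age and equal $1$ at age $0$. As long as they are all positive, they are at least $Z(m^S)$, by Lemma~\ref{lem:safe}c. Hence there is no first age in $[0,t]$ at which one of them vanishes, and $m^S$ is safe at age $t$. Since $m|_D\le m^{\bar D}$, the activity $m|_D$ is safe as well.
\end{proof}

\begin{lem}\label{lem:tree}
The map $\mathcal T$ is increasing, and $1\le\phi\le\psi\le z$. If $t$ is subcritical, then $\nu_t>0$ on every graph of maximum degree at most $d$. If it is not, there is $r$ such that every tree-like ball of radius $r$ contains a witness of each age $t'>t$.
\end{lem}

\begin{proof}
Let $w\sim v$ with $\deg w=d$. Identify $(f,g)$ with the function $\rho$ on the marks at $w$ given by $\rho(v,s)=f(s)$ and $\rho(u,s)=g(s)$ for $u\ne v$. Then $|\rho|$ is the mass of $(f,g)$. By the definition of $W$,
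\[
\Phi\big(\rho,W_{vw}((u,s),\cdot)\big)=\begin{cases}\psi(s),&u=w,\\ \phi(s),&u\ne w.\end{cases}
\]
Together with \eqref{eq:phipsi}, this gives the first assertion.

\emph{The tree.} Fix an edge $wv$ of the $d$-regular tree. Let $D_j$ consist of the nodes at distance less than $j$ from $w$ on the side away from $v$. Deleting $w$ from $D_j$ leaves $k$ mutually nonadjacent copies of $D_{j-1}$, over which $Z$ factorizes. By induction, \eqref{eq:rec} shows that if $m|_{D_{j-1}}$ is safe then $\rho_w(m|_{D_j})=(f_j,g_j)$. By Lemma~\ref{lem:safe}b, $t$ is subcritical if and only if every $m|_{D_j}$ is safe.

If $t$ is not subcritical, choose $r$ with $m|_{D_r}$ unsafe. A tree-like ball of radius $r$ contains a copy of $D_r$ together with all its neighbors, and Lemma~\ref{lem:witness} applies.

Now let $t$ be subcritical. Every ball of the tree lies in a copy of some $D_j$, so $m$ is safe on every ball. At the center $w$ of a ball of radius $j$, this gives
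\begin{equation}\label{eq:root}
|\rho_w(m|_{B_w(j)})|=d\,\theta\int_0^te^{ds}\phi_j(s)^k\psi_j(s)\,ds<1 .
\end{equation}

\emph{General graphs.} Let $G$ have maximum degree at most $d$. We prove by induction on $j$ that every $n\le m$ supported on at most $j$ nodes has two properties:
\begin{itemize}
\item[(i)] $n$ is safe;
\item[(ii)] if $w\sim v$ and $n_v=0$, then $\rho_w(n)(v,s)\le f_j(s)$, and $\rho_w(n)(u,s)\le g_j(s)$ for $u\ne v$.
\end{itemize}
Both are trivial for $n=0$. Otherwise let $w$ be any node of the support. The induction hypothesis applies to all activities below $n^{-w}$. In \eqref{eq:rec} for $X_w(n)(u,s)$, the factor of the neighbor $u$ is therefore at most $\psi_{j-1}(s)$, and every other factor is at most $\phi_{j-1}(s)$. A neighbor of degree less than $d$ has fewer marks, which only decreases its factor.

Since $n_w\le\theta e^{ds}$ and $\phi_{j-1}\ge1$, \eqref{eq:root} gives $|\rho_w(n)|<1$, and (i) follows. If $n_v=0$ for a neighbor $v$, its factor equals $1$, and the definition of $\mathcal T$ gives (ii). For $w$ outside the support, (ii) is trivial.

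Thus $m$ is safe on $G$, and $\nu_t>0$ by Lemma~\ref{lem:witness}.
\end{proof}

\begin{lem}\label{lem:local}
Let $G,t,\lambda,R$ be as in Theorem~\ref{thm:local}. Suppose that for every $v\in U$ the ball $B_v(R+1)$ contains no witness of age $t$. Then $\nu_{\lambda^2t}(A)\ge0$ for all $A\subseteq U$.
\end{lem}

\begin{proof}
Work at an age $t_1<t$. By Lemma~\ref{lem:witness}, $m|_{B_v(R)}$ is safe for all $v\in U$. For $n\le\lambda m|_U$, $v\in U$ and $0\le j\le R$, put
\[
X_v^j(n)=X_v(n|_{B_v(j)}),
\]
so that $X_v^0(n)=1$. Whenever $n'/\lambda$ is safe, Lemma~\ref{lem:safe} gives $|\rho_w(n')|\le\lambda|\rho_w(n'/\lambda)|<\lambda$ for all $w$. Using \eqref{eq:rec} and the choice of $R$, we deduce
\begin{equation}\label{eq:slack}
\int n_vX_v^j(n)<\lambda,\qquad X_v^j(n)\le(1-\lambda)^{-d}\le\lambda^{-R}.
\end{equation}

We claim that for every $n\le\lambda m|_U$, the activity $\lambda n$ is safe and
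\begin{equation}\label{eq:claim}
\rho_v(\lambda n)\le n_v\prod_{j=0}^{R-1}X_v^j(n)^{1/R}\qquad(v\in U).
\end{equation}
Use induction on the size of the support, the case $n=0$ being trivial. It suffices to treat $v$ in the support. Then the hypothesis applies to $n^{-v}$ and to each $n^{(i)}$. Neighbors outside $U$ contribute a factor $1$ to \eqref{eq:rec}. For a neighbor $w_i\in U$, with $W=W_{vw_i}(\sigma,\cdot)$,
\begin{align*}
\Phi\big(\rho_{w_i}(\lambda n^{(i)}),W\big)
&\le\prod_{j=0}^{R-1}\Phi\big(n_{w_i}X^j_{w_i}(n^{(i)}),W\big)^{1/R}\\
&\le\prod_{j=0}^{R-1}\Phi\big(\rho_{w_i}(n^{(i)}|_{B_v(j+1)}),W\big)^{1/R}.
\end{align*}
The first step uses the hypothesis and \eqref{eq:holder}. The second uses $B_{w_i}(j)\subseteq B_v(j+1)$ and Lemma~\ref{lem:safe}a. Multiplying over $i$, and using \eqref{eq:rec} and \eqref{eq:slack}, we get
\[
X_v(\lambda n)\le\prod_{j=1}^RX_v^j(n)^{1/R}\le\lambda^{-1}\prod_{j=0}^{R-1}X_v^j(n)^{1/R}.
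\]
This gives \eqref{eq:claim}. By H\"older's inequality and \eqref{eq:slack}, $|\rho_v(\lambda n)|<1$. So $\lambda n$ is safe, and the claim is proved.

In particular, $\lambda^2m|_U$ is safe at age $t_1$. In the partition function at age $\lambda^2t_1$, substitute $s=\lambda^2\tilde s$ in every mark. An activity below $m|_U$ becomes an activity below $\lambda^2m|_U$ at age $t_1$. The exponential in $W$ becomes $e^{-2\lambda^2\min(\tilde s,\tilde s')}$, so the new interaction lies between $W$ and $1$. By Lemma~\ref{lem:safe}d, $m|_U$ is safe at age $\lambda^2t_1$. Hence $\nu_{\lambda^2t_1}(A)>0$ for $A\subseteq U$. Let $t_1\uparrow t$.
\end{proof}

\section{Estimates for the critical age}\label{app:est}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Parametrize \eqref{eq:tau} by $z=\alpha+(1-\alpha)x^d>1$, so that $\beta=\theta z$ and $I=\beta x^d=z(z-1+\theta z)$. Put $h=\beta a^d\in[\beta,I]$. The expression under the square root is
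\begin{equation}\label{eq:rad}
a^2+(4I-2h)+h^2/a^2 .
\end{equation}

a) If $\deg v=d$, then $Z(m|_{\{v\}})=1-\theta(e^{dt}-1)$, which vanishes when $e^{-dt}=1-\alpha$. Lemma~\ref{lem:witness} gives the upper bound, and Theorem~\ref{thm:main} gives the middle inequality.

For the lower bound take $z=2$. Then $\beta=2\theta$, and $4I=8+16\theta\le8+8h$. As $a\ge1$, the expression \eqref{eq:rad} is at most $a^2(1+4I-2h+h^2)\le a^2(h+3)^2$. Hence
\begin{align*}
d\,\tau_d(\alpha)&\ge\int_{2\theta}^{2+4\theta}\frac{dh}{h(h+3)}
=\frac13\log\Big(1+\frac{3(\theta+1)}{\theta(4\theta+5)}\Big)\\
&\ge\frac13\log\Big(1+\frac3{5\theta}\Big)\ge\frac15\log\Big(1+\frac1\theta\Big)=\frac15\log\frac1{1-\alpha}.
\end{align*}

b) Let $F(s)=\E\,e(S_s)$. Then $\E|S_t\setminus S_0|=\int_0^tF$ and $F(t)=2|E|\alpha(1-\alpha)$. The process jumps at rate $e(S_s)$, and each jump changes $e(S_s)$ by at most $d$. So $|F'|\le dF$, and
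\[
F(t)\,\frac{1-e^{-dt}}d\le\E|S_t\setminus S_0|\le F(t)\,\frac{e^{dt}-1}d .
\]
Both claims follow from part a, using $2|E|\le dN$ (with equality for regular graphs) and $1-(1-\alpha)^{1/5}\ge\alpha/5$.

c) Let $\alpha\to1$, so that $\theta\sim1-\alpha$. Uniformly for $z$ in a compact subset of $(1,\infty)$, we have $x\to\infty$, $I\to z(z-1)$ and $\beta a^{d-1}\le I/x\to0$. Hence
\[
J=\int_1^x\frac{da}{\sqrt{a^2+4I}}+o(1)=\log\frac xz+o(1),\qquad \theta e^{dJ}\to\frac{z-1}{z^d}.
\]
This limit is largest at $z=d/(d-1)$, where it equals $(d-1)^{d-1}/d^d$.

It remains to exclude extreme values of $z$. Since \eqref{eq:rad} is at least $a^2+2I$, we have both $e^J\le x$ and $e^J\le1+2x/\sqrt{2I}$. These give
\[
\theta e^{dJ}\le z-1+\theta z,\qquad
\theta^{1/d}e^J\le\theta^{1/d}+\frac{\sqrt2\,(z/\alpha)^{1/d}}{\sqrt{z(z-1)}} .
\]
For $\alpha$ near $1$, the first bound is small when $z$ is near $1$, and the second is small when $z$ is large. The maximum is therefore attained in a fixed compact range of $z$, and the claim follows.
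\end{proof}

\end{document}
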